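# Block Coordinate Descent Finds Global Minima in an Optimal Number of Rounds, with Step Sizes Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block coordinate descent (BCD) with auxiliary variables for depth-$L$ networks of arbitrary width on linearly independent inputs. Akiyama (2025) proved that a BCD scheme reaches objective value $\epsilon$ in this setting. That guarantee takes order $L(L+\log\frac1\epsilon)\log\frac1\epsilon$ sequential rounds, requires a hidden-weight step size exponentially small in $L$, and excludes bounded activations. We give a single-loop algorithm whose layers run in parallel and whose update conserves a matrix identity exactly. From any full-rank initial weights, it reaches training loss $\epsilon$ in $O(L+\log\frac1\epsilon)$ rounds, and we prove a matching lower bound for deterministic layer-local algorithms. The step sizes and the bounds on all weights are independent of depth and accuracy. With a projection step, the guarantee extends to activations whose slope is controlled on just one interval. These include tanh and GELU and, in networks with biases, sigmoid and ReLU without skip connections.

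## 1 Introduction

Depth is a basic obstacle in the theory of neural network training. A perturbation can grow or shrink by a constant factor in each layer, and gradient descent can need time exponential in the depth even for linear networks of width one [20].

Block coordinate descent replaces the composition of layers by local problems coupled through auxiliary variables [6, 23]. Akiyama [1] showed that such a scheme reaches arbitrarily small objective value at any width, provided the inputs are linearly independent and the slope of the activation is bounded above and away from zero. The proof passes targets backward by inverting each layer. To keep the layers invertible, it makes their step size so small that no hidden weight matrix moves by more than $1/4$. The first layer must then compensate for the accumulated distortion, and its norm can be exponential in the depth (Remark 5.2).

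We show that the hidden layers can be trained at a speed that does not depend on depth. Our contributions are as follows.

- Under the data and activation assumptions of [1], we prove convergence to a global minimum in $O(L+\log\frac1\epsilon)$ rounds, for vector labels and any full-rank initial weights. All iterates are bounded uniformly in depth (Theorem 5.1).
- We prove that every deterministic layer-local algorithm needs $\Omega(L+\log\frac1\epsilon)$ rounds (Proposition 5.4).
- We remove the global slope condition (Theorem 6.2). This covers tanh and sigmoid, which [1] leaves open, and ReLU, for which [1] adds skip connections. For sigmoid and ReLU we use biases.

The table shows the dependence on $L$ and $\epsilon$ with all other quantities fixed. A *pass* is one visit to all samples by one layer. A *round* is a set of passes run simultaneously.

| | [1, Theorem 5.1] | This paper |
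|---|---|---|
| Rounds | $\Theta(L(L+\log\frac1\epsilon)\log\frac1\epsilon)$ | $O(L+\log\frac1\epsilon)$, optimal |
| Total passes | $\Theta(L(L+\log\frac1\epsilon)\log\frac1\epsilon)$ | $O(L(L+\log\frac1\epsilon))$ |
| Hidden-weight step size | $e^{-\Omega(L)}/\log\frac1\epsilon$ | independent of $L$ and $\epsilon$ |
| Initial weights | Gaussian, singular values clipped | any of full rank |
| Slope bounds needed on | all of $\mathbb R$ | one interval |
| Labels | scalar | vector |
| Conclusion | auxiliary objective at most $\epsilon$ | also training loss, and convergence to an exact interpolant |

The first column multiplies the outer and inner iteration counts of [1]. The inner counts grow linearly in $L$ because the constant $C_K$ in that theorem is exponential in $L$.

## 2 Related Work

**Layer-wise training.** Auxiliary coordinates go back to Carreira-Perpiñán and Wang [6], and Zeng et al. [23] proved convergence of BCD to critical points. The closest work is [1]. From it we take the problem, the local updates of the auxiliary variables, and the role of the first layer in fitting the data. Passing targets backward is also the principle of target propagation [4]. Our local loss is the matching loss [3, 12], which has been used for lifted networks in [10, 13]. The recent local method of Seely and Gould [19] has a convergence proof for identity activations.

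**Convergence guarantees for gradient descent.** Chatterjee [7] treats linearly independent inputs and smooth increasing activations at any width, from an initialization with zero first layer and positive hidden weights. Nguyen and Mondelli [17] treat pyramidal networks with one wide layer, under a condition relating the initial loss to the initial singular values. Bombari et al. [5] allow more samples than input dimensions, for concentrated random data at fixed depth. These results do not give a bound polynomial in depth from arbitrary initial weights.

**Conservation laws.** Gradient flow on a function of a product $WV$ conserves $W^\top W-VV^\top$ [2, 9], and a nonzero value of this matrix can force convergence [14]. Discrete analyses from unbalanced starts appear in [21, 22]. Ordinary gradient steps conserve the matrix only approximately, which matters here because a layer may follow a moving target for order $L$ rounds. We use the classical fact that the midpoint rule preserves quadratic invariants [8, 11]. The counting argument in Appendix C is modeled on the perceptron bound [18].

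## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{op}$ for the operator norm. The semidefinite order is $\preceq$, and $a\vee b=\max\{a,b\}$.

### 3.2 Problem Settings

The inputs $x_i$ are the rows of $X\in\mathbb R^{n\times d_{\rm in}}$. The labels $y_i$ are the columns of $Y\in\mathbb R^{d_{\rm out}\times n}$. For $L\ge2$, the network and its training loss are
$$f_{\mathbf W}(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \mathcal L(\mathbf W)=\sum_{i=1}^n\|f_{\mathbf W}(x_i)-y_i\|^2 .$$
Here $W_j\in\mathbb R^{r_j\times r_{j-1}}$, with $r_0=d_{\rm in}$ and $r=r_1\ge r_2\ge\dots\ge r_L=d_{\rm out}$. This includes the common hidden width of [1]. The first two assumptions are also those of [1].

**Assumption 3.1 (Data).** The matrix $X$ has rank $n$. We denote its $n$-th singular value by $s$.

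**Assumption 3.2 (Activation).** We have $\sigma(0)=0$, and all difference quotients of $\sigma$ lie in $[\alpha,\ell]$ with $\alpha>0$.

**Assumption 3.3 (Initial weights).** For $j\ge2$, the initial weights satisfy $s_1^2I\preceq W_j^0W_j^{0\top}\preceq s_2^2I$ with $s_1>0$. The matrix $W_1^0$ is arbitrary.

By enlarging the intervals, we assume $\alpha\le1\le\ell$ and $s_1\le1\le s_2$. Any full-rank initialization satisfies Assumption 3.3 for some $s_1,s_2$. The initialization of [1] has $(s_1,s_2)=(\frac34,\frac54)$.

## 4 Block Coordinate Descent

For $1\le j<L$, let $V_j\in\mathbb R^{r_j\times n}$ be an auxiliary variable with columns $V_{j,i}$. Set $V_0=X^\top$ and $V_L=Y$. Let $\sigma_j=\sigma$ for $j<L$, and let $\sigma_L$ be the identity. For a penalty parameter $\gamma>0$, the objective of [1] is
$$F(\mathbf W,\mathbf V)=\|G_L\|^2+\gamma\sum_{j<L}\|G_j\|^2,\qquad G_j=\sigma_j(W_jV_{j-1})-V_j .$$

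> **Algorithm 1 (Midpoint BCD).**
>
> **Input:** number of rounds $K$, step sizes $\eta$ and $\eta_1$, ratio $\beta>0$.
>
> **Initialization:** $W_j\gets W_j^0$ for all $j$, and $V_j\gets0$ for $1\le j<L$.
>
> **In each round,** copy $T_j\gets V_j$ for $1\le j\le L$. Then run all layers in parallel.
>
> - Layer $1$ sets $W_1\gets W_1-\eta_1(\sigma(W_1X^\top)-T_1)X$.
> - Layer $j\ge2$ visits $i=1,\dots,n$ in any order. With $v=V_{j-1,i}$, it sets
> $$g\gets\sigma_j(W_jv)-T_{j,i},\qquad \bar v\gets\frac{v-\frac\eta2W_j^\top g}{1-\frac{\eta^2\beta}{4}\|g\|^2},$$
> $$W_j\gets W_j-\eta\beta\,g\bar v^\top,\qquad V_{j-1,i}\gets2\bar v-v .$$

A step costs two matrix–vector products and a rank-one update. There are no inner solves or matrix decompositions.

**The local loss.** The residual $g$ is not multiplied by $\sigma'$. It is the gradient, with respect to the pre-activation, of the matching loss defined in Appendix A. That loss is smooth even when $\sigma$ has corners.

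**Update of $W$ and $V$.** Let $(W^+,v^+)$ be the result of one step from $(W,v)$, and put $\bar W=(W+W^+)/2$. Then $\bar v=(v+v^+)/2$. The definition of $\bar v$ rearranges to $\bar v=v-\frac\eta2\bar W^\top g$. Hence
$$W^+-W=-\eta\beta\,g\bar v^\top,\qquad v^+-v=-\eta\,\bar W^\top g. \tag{1}$$
These are gradient steps of sizes $\eta\beta$ and $\eta$, with the other factor evaluated at its midpoint.

**Lemma 4.1 (Conservation).** As long as no denominator vanishes, every layer $j\ge2$ satisfies, after every step,
$$W_j^\top W_j=W_j^{0\top}W_j^0+\beta\,V_{j-1}V_{j-1}^\top . \tag{2}$$
In particular, $W_jW_j^\top\succeq s_1^2I$.

*Proof.* The identity holds initially. By (1),
$$W^{+\top}W^+-W^\top W=-\eta\beta\big(\bar W^\top g\bar v^\top+\bar vg^\top\bar W\big)=\beta\big(v^+v^{+\top}-vv^\top\big),$$
so every step preserves it. By monotonicity of eigenvalues, the $r_j$-th largest eigenvalue of $W_j^\top W_j$ is at least $s_1^2$. ∎

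## 5 Global Convergence of Block Coordinate Descent

### 5.1 Convergence with Step Sizes Independent of Depth

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Suppose Assumptions 3.1–3.3 hold and fix $\beta>0$. Put $\lambda=s_1^2$, and take any $M\ge s_2+2B$, where
$$B=\min\Big\{\sqrt\beta\|Y\|\vee\frac{8\sqrt r}{\alpha},\ \Big(\frac4{\alpha s_1}\Big)^{L}\sqrt\beta\|Y\|\Big\}.$$
Choose
$$0<\eta\le\frac{c\,\alpha\lambda}{\ell^2M^4},\qquad 0<\eta_1\le\frac1{\ell\|X\|_{op}^2}, \tag{3}$$
and define
$$\nu=\min\Big\{\frac{\eta\alpha\lambda}8,\frac{\eta_1\alpha s^2}2\Big\},\qquad A=\frac{8\ell^2M^2}{\alpha^2\lambda},\qquad R=\|Y\|+\ell\|W_1^0X^\top\|. \tag{4}$$
Then Algorithm 1 is well defined, and the following hold.

(i) After any number $K$ of rounds,
$$\max\Big\{\mathcal L(\mathbf W),\frac{F(\mathbf W,\mathbf V)}{1\vee\gamma}\Big\}\le R^2A^{2L}(1-\nu)^{2K}.$$

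(ii) The iterates converge to a point at which $\mathcal L=F=0$.

(iii) After every round, the singular values of $W_2,\dots,W_L$ lie in $[s_1,M]$, and
$$\max_{1\le j<L}\|V_j\|\le\frac M{2\sqrt\beta},\qquad \|W_1\|\le\|W_1^0\|+\frac{M\|X\|_{op}}{2\alpha s^2\sqrt\beta}.$$

The proof is in Appendix A. The choice
$$M=s_2+2\sqrt\beta\|Y\|+16\sqrt r/\alpha \tag{5}$$
is admissible at every depth. With it, the step sizes, the constants $\nu$ and $A$, and the bounds in (iii) involve neither $L$ nor $\epsilon$. Both $\mathcal L$ and $F$ are at most $\epsilon$ once
$$K\ge\frac1\nu\Big(L\log A+\frac12\log\frac{(1\vee\gamma)R^2}{\epsilon}\Big),$$
which is $O(L+\log\frac1\epsilon)$ rounds.

For $\beta=1/n$, the quantity $\sqrt\beta\|Y\|$ is the root mean square of the labels, so $\eta$ need not decrease with $n$. The rate then depends polynomially on the width and the label size. If one instead takes $\beta\le(\alpha s_1/4)^{2L}\|Y\|^{-2}$, which is exponentially small as in [1], then $M=s_2+2$ is admissible and this dependence disappears.

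Identity (2) is used twice in the proof. First, it keeps every layer surjective, so each layer follows its target at a fixed linear rate. Second, it forces $W_j$ to grow together with $V_{j-1}$. A large target of size $a$ therefore produces an auxiliary variable of size only $O(\sqrt a)$, and the targets stay bounded as they travel down the network.

**Remark 5.2 (The hidden layers move).** Let $\sigma(z)=\max\{z/2,z/4\}$, $s_2=\frac54$ and $Y\ne0$. Every interpolating network satisfies
$$\|Y\|\le\|W_1X^\top\|\prod_{j\ge2}\tfrac12\|W_j\|_{op}.$$
If $W_2,\dots,W_L$ all stay within $\frac14$ of their initial values, as in [1], then $\|W_1X^\top\|\ge(4/3)^{L-1}\|Y\|$. For the limit of Algorithm 1 with (5), part (iii) bounds $\|W_1X^\top\|$ by a constant $C$ independent of $L$. If $m$ of the matrices $W_2,\dots,W_L$ have moved by more than $\frac14$ in operator norm, then $\|Y\|\le C(3/4)^{L-1-m}(M/2)^m$. Thus $m=\Omega(L)$.

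**Remark 5.3 (Two reductions).** Suppose the common hidden width $r$ is smaller than $d_{\rm out}$. Let $U$ contain the top $r$ left singular vectors of $Y$, train on $U^\top Y$, and return $UW_L$ as the last layer. The loss converges to $\|Y-UU^\top Y\|^2$, which is the global minimum because the output matrix has rank at most $r$. If $n>d_{\rm in}$ but some hidden layer has linearly independent features on the data, one can freeze the network up to that layer and apply the theorem to those features.

### 5.2 A Matching Lower Bound

Call a deterministic algorithm *layer-local* if it has the following form. Processor $j$ holds $W_j$, and only processor $L$ is given the labels. Neighboring processors exchange arbitrary messages once per round. The only access to $X$ is by processor $1$, which may multiply $r$ vectors by $X$ and $r$ vectors by $X^\top$ in each round. Algorithm 1 has this form.

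**Proposition 5.4.** Consider the instances with $\sigma$ the identity, $r=d_{\rm out}=1$, $W_1^0=0$, $W_j^0=1$ for $j\ge2$, $\|Y\|=1$, and $X$ square with singular values in $[1,3]$. If a layer-local algorithm reaches $\mathcal L\le\epsilon<1$ in $K$ rounds on all these instances, then
$$K\ge\max\{L-1,\ \log_4(1/\epsilon)-1\}.$$

The proof is in Appendix B. On these instances, Theorem 5.1 with $\beta=1$ and $\eta_1=1/9$ gives $O(L+\log\frac1\epsilon)$ rounds with an absolute constant. Its joint dependence on depth and accuracy is therefore optimal in this model.

## 6 Bounded and ReLU Activations

If $\sigma$ is not surjective, an auxiliary variable can leave its range. Akiyama [1, Appendix B] suggests a projection as a possible remedy. After a projection, however, a layer's problem may have no solution at its current weights. For tanh and large labels, no interpolant exists near the initial $W_L$, whatever $W_1$ is. We show that the weight updates overcome this.

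**Assumption 6.1.** We have $\sigma(0)=0$, and for some $\zeta>0$ the difference quotients of $\sigma$ on $[-\zeta,\zeta]$ lie in $[\alpha,\ell]$, where $0<\alpha\le1\le\ell$.

Nothing is assumed outside this interval. Let $\hat\sigma$ equal $\sigma$ on $[-\zeta,\zeta]$ and continue it with slope one on both sides. Then $\hat\sigma$ satisfies Assumption 3.2. Let $\Pi$ be the projection onto the centered Euclidean ball of radius $b=\alpha\zeta/2$.

> **Algorithm 2 (Projected midpoint BCD).** Run Algorithm 1 with $\hat\sigma$ in place of $\sigma$, and replace its last assignment by $V_{j-1,i}\gets\Pi(2\bar v-v)$.

**Theorem 6.2.** Suppose Assumptions 3.1, 3.3 and 6.1 hold, and fix $\beta>0$. Put $\theta=b\vee\max_i\|y_i\|$ and
$$M=s_2+\frac{6r^{1/4}\theta}{\alpha b}+2\sqrt{\beta n}\,\theta,\qquad \lambda=\frac{s_1^2\beta b^2}{18\,rM^2}.$$
Use (3) and (4) with these values. Then Algorithm 2 is well defined and satisfies (ii) and (iii) of Theorem 5.1. It satisfies (i) whenever $RA^L(1-\nu)^K\le b$. Here $\mathcal L$ and $F$ are evaluated with the original activation $\sigma$.

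The proof is in Appendix C. Again the step sizes are independent of $L$ and $\epsilon$, and $O(L+\log\frac1\epsilon)$ rounds suffice. Assumption 6.1 holds for tanh, arctan, sine, ELU, GELU and SiLU.

With biases, the interval can be centered anywhere. A network with activation $z\mapsto\sigma(z_0+z)-\sigma(z_0)$ computes the same function as the $\sigma$-network with the same weights and with biases
$$z_0\mathbf 1\quad(j=1),\qquad z_0\mathbf 1-\sigma(z_0)W_j\mathbf 1\quad(1<j<L),\qquad -\sigma(z_0)W_L\mathbf 1\quad(j=L).$$
Tying the biases to the weights in this way covers every activation with a positive continuous derivative on some interval, including sigmoid, softplus and ReLU. For ReLU, all hidden units of the limiting network are active on the training data.

## 7 Conclusion

An exactly conserved matrix lets BCD train all layers with step sizes independent of depth. It yields an optimal number of rounds, bounded weights, and convergence for bounded and non-monotone activations. Linear independence of the inputs, or of some frozen features, is still required. The results concern Algorithms 1 and 2 in exact arithmetic, rather than the unmodified algorithm of [1]. We have not optimized the polynomial dependence on the width or on $1/s_1$, and we make no claim about test error.

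## A Proof of Theorem 5.1

In the appendices, $O(a)$ denotes a quantity whose norm is at most an absolute constant times $a$. The constant $c$ in (3) is chosen small relative to these constants.

### A.1 Preliminary Results

We may assume $\beta=1$. Indeed, multiply $X$, $Y$ and all auxiliary variables by $\sqrt\beta$, replace $\sigma$ by $\sqrt\beta\,\sigma(\cdot/\sqrt\beta)$, and replace $\eta_1$ by $\eta_1/\beta$. The run with ratio one on this instance has the same weights as the original run. The constants $\alpha,\ell,M,\nu,A$ are unchanged, while $F$, $\mathcal L$ and $R^2$ are multiplied by $\beta$.

When discussing one layer, we write $W,V,T,\sigma$ for $W_j,V_{j-1},T_j,\sigma_j$, and $G=\sigma(WV)-T$. The identity map satisfies Assumption 3.2, so the output layer needs no separate treatment. Define the matching loss and its rescaled square root by
$$D(Z,T)=\sum_{p,i}\int_{\sigma^{-1}(T_{pi})}^{Z_{pi}}(\sigma(u)-T_{pi})\,du,\qquad e(Z,T)=\sqrt{2\ell D(Z,T)} .$$

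**Lemma A.1.** The function $D(\cdot,T)$ has the $\ell$-Lipschitz gradient $\sigma(Z)-T$. Moreover,
$$\frac{\|\sigma(Z)-T\|^2}{2\ell}\le D(Z,T)\le\frac{\|\sigma(Z)-T\|^2}{2\alpha},\qquad e(Z,T')\le e(Z,T)+\sqrt{\ell/\alpha}\,\|T'-T\|.$$

*Proof.* In $Z$, the function is $\alpha$-strongly convex and $\ell$-smooth, with minimum zero. This gives the two-sided bound (see [16, Section 2.1]). In $T$, it is nonnegative and has the $(1/\alpha)$-Lipschitz gradient $\sigma^{-1}(T)-Z$. This gradient therefore has norm at most $\sqrt{2D/\alpha}$. Smoothness now gives
$$D(Z,T')\le\Big(\sqrt{D(Z,T)}+\|T'-T\|/\sqrt{2\alpha}\Big)^2,$$
which is the last claim. ∎

### A.2 Analysis of One Pass

Put $h=\eta\ell M^2$. Since $M\ge1$ and $\lambda\le1$, condition (3) gives
$$h\le\frac{c\,\alpha\lambda}{\ell M^2}\le c. \tag{6}$$
Consider a pass of a layer $j\ge2$ that starts with
$$\|W\|_{op}\le M,\qquad\|V\|\le M/2,\qquad\|T\|\le M/2. \tag{H}$$
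Then $\|G\|\le\ell M^2$, so $\eta\|G\|\le h$.

**Lemma A.2.** Under (H), the pass is well defined, and its output $(W^+,V^+)$ satisfies
$$W^+-W=-\eta GV^\top+O(h\eta M\|G\|),\qquad V^+-V=-\eta W^\top G+O(h\eta M\|G\|).$$
In particular,
$$\|W^+-W\|\le2\eta M\|G\|,\qquad\|V^+-V\|\le2\eta M\|G\|. \tag{7}$$

*Proof.* Number the samples in the order visited. Let $W^{(i)}$ be the weights after $i$ steps, and let $v_i,g_i,\bar v_i$ be the vectors used in step $i$. Each sample is visited once, so $v_i$ is the $i$-th column of $V$. Write $g_i^0$ for the $i$-th column of $G$.

We show by induction that $\|W^{(i)}-W\|\le2\eta M\|G\|$. Assume this for all indices below $i$. For $m\le i$ we then have $\|g_m-g_m^0\|\le2\eta\ell M\|G\|\|v_m\|$, so
$$\Big(\sum_{m\le i}\|g_m-g^0_m\|^2\Big)^{1/2}\le h\|G\|,\qquad\Big(\sum_{m\le i}\|g_m\|^2\Big)^{1/2}\le2\|G\|. \tag{8}$$
Hence $\eta\|g_m\|\le2h$, and the denominators are at least $1-h^2$. Since $\|W^{(m-1)}-W\|\le2hM$,
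$$v_m^+-v_m=\frac{-\eta W^{(m-1)\top}g_m+\frac{\eta^2}2\|g_m\|^2v_m}{1-\frac{\eta^2}4\|g_m\|^2}=-\eta W^\top g_m+O(h\eta M\|g_m\|). \tag{9}$$
It follows that $(\sum_{m\le i}\|\bar v_m-v_m\|^2)^{1/2}=O(hM)$, and so $\sum_{m\le i}\|\bar v_m\|^2\le M^2$. Now $W^{(i)}-W=-\eta\sum_{m\le i}g_m\bar v_m^\top$ has norm at most $2\eta M\|G\|$ by Cauchy–Schwarz. This closes the induction.

Finally, take $i=n$ and replace $g_m$ by $g_m^0$ and $\bar v_m$ by $v_m$, both in this sum and in (9). By (8) and the bound on $\bar v_m-v_m$, the total error is $O(h\eta M\|G\|)$. ∎

**Lemma A.3.** Under (H), any pair $(W^+,V^+)$ satisfying (7) obeys
$$D(W^+V^+,T)\le D(WV,T)+\langle GV^\top,W^+-W\rangle+\langle W^\top G,V^+-V\rangle+O(h\eta M^2\|G\|^2).$$

*Proof.* Write the increments as $\delta W$ and $\delta V$. The product changes by $\delta Z=\delta W\,V+W\,\delta V+\delta W\,\delta V$. By (7), $\|\delta W\,\delta V\|\le4h\eta M^2\|G\|$ and $\|\delta Z\|=O(\eta M^2\|G\|)$. Substitute these into
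$$D(WV+\delta Z,T)\le D(WV,T)+\langle G,\delta Z\rangle+\tfrac\ell2\|\delta Z\|^2$$
to obtain the claim. ∎

### A.3 Block-wise Convergence Analysis

The next lemma allows an arbitrary bounded sequence of targets.

**Lemma A.4 (Uniform bound).** Suppose all targets of a layer $j\ge2$ satisfy $\|T\|\le a$. Let $a'$ satisfy
$$a\le a'\le B,\qquad a'\ge\min\Big\{\frac{4a}{\alpha s_1},\ \sqrt{\frac{8\sqrt r\,a}{\alpha}}\Big\}.$$
Then $\|V\|\le a'$ and (H) hold at the start of every pass of that layer.

*Proof.* We use induction over the passes, starting from $V=0$. If $\|V\|\le a'$, then (2) gives $\|W\|_{op}\le s_2+B$. Thus (H) holds and Lemma A.2 applies.

The right side of (2) has range $\operatorname{range}(W^{0\top})+\operatorname{range}(V)$. Its rank is at most $r_j$, which is the rank of $W^0$. Hence the columns of $V$ lie in $\operatorname{range}(W^{0\top})$. With $Z=WV$, identity (2) gives
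$$\|Z\|^2=\|W^0V\|^2+\|V^\top V\|^2\ge s_1^2\|V\|^2+\|V\|^4/r, \tag{10}$$
where we used that $V$ has rank at most $r$.

*Case $\|Z\|\le2a/\alpha$.* By (10), $\|V\|\le a'/2$. Also $\|G\|\le3\ell a/\alpha$, so (7) and (3) give $\|V^+-V\|\le6ca\le a'/2$. Thus $\|V^+\|\le a'$.

*Case $\|Z\|>2a/\alpha$.* Here $\langle Z,G\rangle\ge\alpha\|Z\|^2-a\|Z\|\ge\frac\alpha2\|Z\|^2$. We also have $\|G\|\le2\ell\|Z\|$ and $\|V\|\le\|Z\|/s_1$. By Lemma A.2,
$$\begin{aligned}\|V^+\|^2-\|V\|^2&=-2\eta\langle Z,G\rangle+O\big(h\eta M\|G\|\|V\|+\eta^2M^2\|G\|^2\big)\\&\le-\eta\|Z\|^2\big(\alpha-O(h\ell M/s_1)\big).\end{aligned}$$
By (6), $h\ell M/s_1\le c\alpha$, so the right side is nonpositive. ∎

**Lemma A.5 (Contraction).** Every pass of every layer $j\ge2$ satisfies (H), (7) and
$$D(W^+V^+,T)\le(1-\eta\alpha\lambda)\,D(WV,T). \tag{11}$$

*Proof.* Put $B_*=\|Y\|\vee8\sqrt r/\alpha$. Define $a_L=\|Y\|$ and $a_{j-1}=\min\{B_*,4a_j/(\alpha s_1)\}$. Then $a_j\le a_{j-1}\le B$ and $B_*^2\ge8\sqrt r\,a_j/\alpha$. Layer $j$ depends only on the layers above it. We can therefore apply Lemma A.4 with $(a,a')=(a_j,a_{j-1})$ for $j=L,\dots,2$ in turn. This gives (H), and hence (7).

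By Lemma 4.1, $\|W^\top G\|^2\ge\lambda\|G\|^2$. By (6), $hM^2\le c\lambda$. Lemmas A.2 and A.3 give
$$D(W^+V^+,T)-D(WV,T)\le-\eta\|GV^\top\|^2-\eta\|W^\top G\|^2+O(h\eta M^2\|G\|^2)\le-\frac{\eta\lambda}2\|G\|^2 .$$
Since $\|G\|^2\ge2\alpha D(WV,T)$, we obtain (11). ∎

### A.4 Combining the Layers

From layers $j\ge2$, this subsection uses only (H), (7) and (11). Let $e_j(k)$ be the value of $e(W_jV_{j-1},V_j)$ after $k$ rounds, so that $\|G_j\|\le e_j(k)$ at that time. Set $e_{L+1}=0$ and
$$\mu=\frac{\eta\alpha\lambda}2,\qquad\Gamma=\frac{8M\sqrt{\ell/\alpha}}{\alpha\lambda}.$$

**(I) Layers $j\ge2$.** By (11), a pass multiplies $e_j$ by at most $1-\mu$ while its target is held fixed. By (7), the target then moves by at most $2\eta Me_{j+1}(k)$. Lemma A.1 gives
$$e_j(k+1)\le(1-\mu)e_j(k)+\tfrac12\mu\Gamma\,e_{j+1}(k).$$
Initially $e_L(0)\le\sqrt{\ell/\alpha}\,\|Y\|$, and $e_j(0)=0$ for $2\le j<L$. Induction on $k$ yields
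$$e_j(k)\le\sqrt{\ell/\alpha}\,\|Y\|\,\Gamma^{L-j}(1-\mu/2)^k\qquad(j\ge2).$$

**(II) The first layer.** Its update is a gradient step on $W_1\mapsto D(W_1X^\top,T_1)$, which is $\ell\|X\|_{op}^2$-smooth. The step decreases this function by at least $\frac{\eta_1}2\|G_1X\|^2\ge\eta_1\alpha s^2D$. Hence
$$e_1(k+1)\le(1-\nu)e_1(k)+\tfrac12\mu\Gamma\,e_2(k).$$
Since $\nu\le\mu/4$,
$$\sum_{m<k}(1-\nu)^{k-1-m}(1-\mu/2)^m\le\frac4\mu(1-\nu)^k.$$
Also $e_1(0)\le\sqrt{\ell/\alpha}\,\ell\|W_1^0X^\top\|$. Together with (I), this proves
$$e_j(k)\le2\sqrt{\ell/\alpha}\,R\,\Gamma^{L-j}(1-\nu)^k\qquad(1\le j\le L). \tag{12}$$

**(III) The two losses.** We have $\ell M\Gamma\le A$ and $A\ge8\sqrt{\ell/\alpha}$. Summing (12) gives, after $k$ rounds,
$$\mathcal E:=\sum_{j=1}^L(\ell M)^{L-j}\|G_j\|\le RA^L(1-\nu)^k. \tag{13}$$
Clearly $F\le(1\vee\gamma)\mathcal E^2$. Let $H_0=X^\top$ and $H_j=\sigma_j(W_jH_{j-1})$ be the true activations. Then $H_1-V_1=G_1$, and for $j\ge2$,
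$$\|H_j-V_j\|\le\ell M\|H_{j-1}-V_{j-1}\|+\|G_j\|.$$
Therefore
$$\|H_j-V_j\|\le\mathcal E\qquad(1\le j\le L). \tag{14}$$
The case $j=L$ says $\mathcal L\le\mathcal E^2$, which proves (i). By (7), the first-layer update and (12), all increments are summable. The iterates thus converge, and $\mathcal E=0$ at the limit. This proves (ii).

**(IV) The bounds in (iii).** By (H) and Lemma 4.1, only $W_1$ remains. Let $P_X$ be the orthogonal projector onto the span of the inputs. The matrix $W_1(I-P_X)$ never changes. A row $w^\top$ of $W_1$, with target row $t^\top$, is updated by
$$w\gets(I-\eta_1X^\top\Xi X)w+\eta_1X^\top t,$$
where $\Xi$ is a diagonal matrix with entries in $[\alpha,\ell]$ such that $\sigma(Xw)=\Xi Xw$. On the span of the inputs, the matrix in parentheses has eigenvalues in $[0,1-\eta_1\alpha s^2]$. Thus
$$\|W_1^+P_X\|\le(1-\eta_1\alpha s^2)\|W_1P_X\|+\eta_1\|X\|_{op}M/2 .$$
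Iterating gives $\|W_1P_X\|\le\|W_1^0P_X\|+M\|X\|_{op}/(2\alpha s^2)$. Adding back the constant orthogonal part proves (iii). ∎

## B Proof of Proposition 5.4

On these instances, the vector of network outputs is a scalar multiple of $XW_1^\top$.

**Depth.** Take $X=I_2$. If $K<L-1$, no message depending on the labels has reached processor $1$. Hence $W_1$ is the same for all labels. A unit label vector orthogonal to $W_1$ gives $\mathcal L\ge1$.

**Accuracy.** We use a resisting oracle in the manner of [15]. Let $n=3K+3$ and fix a unit vector $u_1=Y^\top$. The adversary maintains two orthonormal systems in $\mathbb R^n$,
$$u_1,\dots,u_{p+1},u'_1,\dots,u'_m\qquad\text{and}\qquad v_1,\dots,v_p,v'_1,\dots,v'_m,$$
starting from $p=m=0$. It commits to $Xv_a=2u_a+u_{a+1}$ and $Xv_a'=u_a'$.

Given a query $Xw$, it takes the component of $w$ orthogonal to the second system. If that component is nonzero, it adds its normalization as a new $v'$, together with a fresh $u'$. Given a query $X^\top u$, it does the same with the two systems exchanged, and then adds fresh vectors $v_{p+1}$ and $u_{p+2}$. In both cases the answer is determined, because $X^\top u_a=2v_a+v_{a-1}$ (with $v_0=0$) and $X^\top u'_a=v'_a$.

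Treat the final $W_1^\top$ as one more query to $X$. At that point $p\le K$ and $m\le2K+1$. Complete both systems to bases by extending the unprimed sequences, and set $u_{n-m+1}=0$. In these bases, $X$ is the direct sum of an identity matrix and the sum of $2I$ and a shift. Its singular values lie in $[1,3]$, and it agrees with all answers given.

The vector $z=\sum_{a\le p+1}(-2)^{a-1}u_a$ is orthogonal to $Xv_1,\dots,Xv_p$ and to every $u'_a$. It is therefore orthogonal to the network outputs. Since $\langle z,u_1\rangle=1$, we get $\mathcal L\ge\|z\|^{-2}\ge4^{-(K+1)}$. ∎

## C Proof of Theorem 6.2

We again take $\beta=1$; the rescaling also multiplies $\zeta$, $b$ and $\theta$ by $\sqrt\beta$. Until Section C.3, all residuals and losses refer to $\hat\sigma$. Auxiliary columns have norm at most $b$, and target columns have norm at most $\theta$. Hence $\|V\|,\|T\|\le\sqrt n\,\theta\le M/2$. We establish the rest of (H), together with (7) and (11), for each layer $j\ge2$.

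### C.1 Regularity of the Weights

**Lemma C.1.** After every step, $s_1^2I\preceq WW^\top\preceq M^2I$.

*Proof.* We argue by induction over the steps. Let $\tilde v=2\bar v-v$ be the vector before projection. If $\|\tilde v\|>b$, the projection lowers $VV^\top$ by $a\,uu^\top$, where $u=\tilde v/\|\tilde v\|$ and $a=\|\tilde v\|^2-b^2$. The computation in Lemma 4.1 therefore gives
$$W^\top W=W^{0\top}W^0+VV^\top+S, \tag{15}$$
where $S\succeq0$ is the sum of the terms $a\,uu^\top$ so far. The lower bound follows as before.

We claim that at every step with $\|\tilde v\|>b$,
$$\|W^+u\|\le\Lambda:=\frac{3\theta}{\alpha b}. \tag{16}$$
By the induction hypothesis, Lemma A.2 applies to any single step, viewed as a pass over one sample. So the step is well defined, and both $\bar W\bar v$ and $W^+\tilde v$ equal $z+O(\eta M^2\|g\|)$, where $z=Wv$. By (1),
$$0<\|\tilde v\|^2-\|v\|^2=-2\eta\langle\bar W\bar v,g\rangle .$$
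Suppose $\|z\|\ge2\theta/\alpha$. Then $\langle z,g\rangle\ge\frac\alpha2\|z\|^2$ and $\|g\|\le2\ell\|z\|$. Consequently $\langle\bar W\bar v,g\rangle\ge(\frac\alpha2-O(h\ell))\|z\|^2$, which is positive by (6). This is a contradiction. Hence $\|z\|<2\theta/\alpha$ and $\|g\|\le3\ell\theta/\alpha$, which gives $\|W^+\tilde v\|\le3\theta/\alpha$. Dividing by $\|\tilde v\|>b$ proves (16).

Write $S^+=S+a\,uu^\top$. By (15) and (16), $u^\top S^+u\le\Lambda^2$. Therefore
$$\|S^+\|^2-\|S\|^2=2a\,u^\top Su+a^2\le2a\,u^\top S^+u\le2\Lambda^2(\operatorname{tr}S^+-\operatorname{tr}S).$$
Summing over all projections so far gives $\|S\|^2\le2\Lambda^2\operatorname{tr}S\le2\Lambda^2\sqrt r\,\|S\|$. Thus $\|S\|\le2\sqrt r\,\Lambda^2$, however many projections have occurred. By (15),
$$\|W\|_{op}^2\le s_2^2+nb^2+2\sqrt r\,\Lambda^2\le M^2 ,$$
which closes the induction. ∎

### C.2 Contraction with Projection

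**Lemma C.2.** Every pass satisfies (7) and (11).

*Proof.* A column is not used again in the pass that updates it. The pass is therefore an unprojected pass followed by the columnwise projection, which we also denote by $\Pi$. This map is nonexpansive and fixes $V$, so (7) follows from Lemma A.2.

Put
$$P=-\eta GV^\top,\qquad Q=\Pi(V-\eta W^\top G)-V .$$
By Lemma A.2, the increments of $W$ and $V$ differ from $P$ and $Q$ by $O(h\eta M\|G\|)$. The variational inequality for $\Pi$ gives $\langle W^\top G,Q\rangle\le-\|Q\|^2/\eta$. Lemma A.3 now yields
$$D(W^+V^+,T)\le D(WV,T)-\frac{\|P\|^2+\|Q\|^2}{\eta}+O(h\eta M^2\|G\|^2). \tag{17}$$

It remains to show that whatever the projection removes from the update of $V$ appears in the update of $W$. Let $N=-\eta W^\top G-Q$ be the removed part. Each column of $N$ is a nonnegative multiple of the corresponding column of $V+Q$, and it vanishes unless that column has norm $b$. Hence $\langle N,V+Q\rangle\ge b\|N\|$. By (6) and $b\le M$, we also have $\|Q\|\le\eta M\|G\|\le hM\le b/2$. Since $\langle W^\top G,V\rangle=\langle GV^\top,W\rangle$,
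$$\frac b2\|N\|\le\langle N,V\rangle=\langle P,W\rangle-\langle Q,V\rangle\le\sqrt r\,M(\|P\|+\|Q\|).$$
By Lemma C.1,
$$\eta s_1\|G\|\le\eta\|W^\top G\|\le\|Q\|+\|N\|\le\frac{3\sqrt r\,M}{b}(\|P\|+\|Q\|).$$
Thus $\|P\|^2+\|Q\|^2\ge\eta^2\lambda\|G\|^2$. As $hM^2\le c\lambda$, the decrease in (17) is at least $\frac{\eta\lambda}2\|G\|^2\ge\eta\alpha\lambda D(WV,T)$. This is (11). ∎

### C.3 Return to the Original Activation

Lemmas C.1 and C.2 supply everything used in Section A.4, with Lemma C.1 in place of Lemma 4.1. So (i)–(iii), (13) and (14) hold for the network with activation $\hat\sigma$.

Suppose $\mathcal E\le b$. By (13), this holds whenever $RA^L(1-\nu)^K\le b$, and it holds at the limit. For $j<L$, the entries of $V_j$ are at most $b$ in absolute value. By (13) and (14), the entries of $\hat\sigma(W_jV_{j-1})$ and of $H_j=\hat\sigma(W_jH_{j-1})$ are then at most $2b=\alpha\zeta$ in absolute value. Since $|\hat\sigma(z)|\ge\alpha|z|$, all the corresponding pre-activations lie in $[-\zeta,\zeta]$, where $\hat\sigma=\sigma$. Hence $F$ and $\mathcal L$ take the same values for the two activations. ∎
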